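# A Short Proof That the Truncated Geometric Mechanism Is Optimal for a Count Query with Unimodal Loss

Claude

*Autonomous unpublished manuscript*

### Highlights

- The main theorem of Cho et al. (2020) receives a short, self-contained proof under its original hypotheses
- Any competing mechanism is matched or improved by $n$ cutoffs, each defined by one equation
- The proof needs no linear programming, matrix inversion, or limiting argument

### In Brief

For a single differentially private count, one geometric release serves every user whose loss never decreases as the answer moves away from the truth. We prove this known result by constructing, from any competing mechanism, a post-processing of the geometric release that does at least as well.

## SUMMARY

Consider $\epsilon$-differentially private mechanisms that receive a count in $\{0,\dots,n\}$ and return an answer in the same set. Cho et al. (2020), extending Ghosh et al. (2012), showed that a post-processing of the truncated geometric mechanism minimizes expected loss in this class. Their theorem allows every prior and every loss that is nondecreasing as the answer moves away from the true count on either side. The loss may be asymmetric and may vary with the true count. Here, we give a direct proof. We add a uniform random number to the geometric output and round the sum at cutoffs read off from the competing mechanism. The privacy inequalities show that the result has no more probability in any error tail than the competitor does, and a telescoping sum compares the losses. The corresponding theorem for membership queries follows immediately.

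## INTRODUCTION

Many questions put to biomedical databases concern a count. Cohort discovery asks how many patients meet some criteria, and variant lookup asks whether the number of carriers of a variant is positive. Differential privacy (DP; Dwork et al., 2006) protects individuals by requiring randomized answers. Users differ in the errors they can tolerate, and an overestimate need not cost the same as an underestimate (Vinterbo et al., 2012).

Nevertheless, one mechanism suits a large class of users. Ghosh et al. (2012) proved that the truncated $\alpha$-geometric mechanism ($\alpha$-TGM), followed by user-specific post-processing, is optimal for every prior and every loss that is monotone in the absolute error. The main theorem of Cho et al. (2020, Theorem 2) removes the symmetry requirement. It covers all *unimodal* losses, by which we mean losses that are nondecreasing as the answer moves away from the true count on either side.

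The existing arguments are indirect. Cho et al. replace one lemma in the linear programming analysis of Ghosh et al. and inherit the rest. Gupte and Sundararajan (2010) simplified the symmetric case, but they still need a structural result about optimal mechanisms and a characterization of all post-processings of the $\alpha$-TGM. Schmutte and Yoder (2026) treat monotone decision problems by developing a new order on information structures.

Here, we prove the theorem of Cho et al. without studying optimal mechanisms at all. We start from an arbitrary competitor and write down a post-processing that is at least as good. The proof combines two known ideas: a single-crossing property of private tests (Awan and Slavković, 2018), and the classical replacement of a decision rule by a threshold rule with matching probabilities (Karlin and Rubin, 1956; Lehmann, 1988). Everything we need from them is proved in Method Details.

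## RESULTS

### Overview of the Proof

Let $Y$ be the answer of any $\epsilon$-DP count mechanism, and let $Z$ be the output of the $\alpha$-TGM with $\alpha=e^{-\epsilon}$. Put $W=Z+U$, where $U$ is independent and uniform on $(0,1)$. For each $t$, choose a cutoff $c_t$ so that the events $W\le c_t$ and $Y\le t$ are equally likely *when the true count is $t$*.

As the true count moves away from $t$, the probability of $W\le c_t$ changes as fast as privacy permits. This event is therefore at least as likely as $Y\le t$ at smaller counts, and at most as likely at larger counts. The same comparison shows that the cutoffs are in order, so we can round $W$ by reporting the first $t$ with $W\le c_t$. This answer, $Y^*$, is at least as good as $Y$ at every true count and for every unimodal loss.

### A Worked Example

Take $n=2$ and $\alpha=1/2$, and let the competitor be three-valued randomized response (Table 1). The cutoffs are $c_0=3/4$, $c_1=9/4$, and $c_2=3$. Thus $Y^*$ replaces a geometric output of 0 or 2 by 1 with probability $1/4$, and otherwise keeps the output. Compared with the competitor, half the probability of an error of size two is moved to an error of size one.

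**Table 1. Probabilities of the Answers $(0,1,2)$**

| True count | Competitor $Y$ | Geometric output $Z$ | Post-processed output $Y^*$ |
|---|---|---|---|
| 0 | (1/2, 1/4, 1/4) | (2/3, 1/6, 1/6) | (1/2, 3/8, 1/8) |
| 1 | (1/4, 1/2, 1/4) | (1/3, 1/3, 1/3) | (1/4, 1/2, 1/4) |
| 2 | (1/4, 1/4, 1/2) | (1/6, 1/6, 2/3) | (1/8, 3/8, 1/2) |

## DISCUSSION

The proof explains why symmetry of the loss is irrelevant. Each error tail is controlled separately at each true count, so an overestimate is never traded against an underestimate. The prior enters only in a final averaging step. Priors with zeros and losses with flat stretches therefore need no separate treatment.

Like the theorem of Cho et al., our argument concerns one count under pure DP, and we make no claim about several queries answered jointly. The optimality theorems are due to the authors cited. Our contribution is the shorter proof.

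## METHOD DETAILS

### Review of Differential Privacy for Counts

Fix $n\ge1$ and $\epsilon>0$, and put $N=\{0,\dots,n\}$ and $\alpha=e^{-\epsilon}$. We write $P_x$ and $E_x$ for probability and expectation when the true count is $x\in N$. A *count mechanism* returns a random answer $Y\in N$ whose distribution depends only on $x$. It is $\epsilon$-DP if

$$\alpha\,P_x(Y\in S)\le P_{x+1}(Y\in S)\le\alpha^{-1}P_x(Y\in S)\qquad(S\subseteq N,\ 0\le x<n).\tag{1}$$

***The $\alpha$-TGM.*** This mechanism adds to $x$ an integer noise that equals $k$ with probability $\frac{1-\alpha}{1+\alpha}\alpha^{|k|}$, and clips the sum to $[0,n]$. Summing the two geometric tails gives the distribution of its output $Z$:

$$P_x(Z=z)=\kappa_z\,\alpha^{|z-x|},\qquad \kappa_0=\kappa_n=\frac1{1+\alpha},\qquad \kappa_z=\frac{1-\alpha}{1+\alpha}\quad(0<z<n).$$

We use only that these probabilities are positive and satisfy

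$$P_{x+1}(Z=z)=\begin{cases}\alpha\,P_x(Z=z)&\text{if }z\le x,\\ \alpha^{-1}P_x(Z=z)&\text{if }z>x.\end{cases}\tag{2}$$

A *post-processing* of $Z$ is a function of $Z$ and, possibly, of independent randomness whose distribution does not depend on $x$. Taking nonnegative combinations of Equation 2 shows that every post-processing satisfies Equation 1.

***Loss functions.*** We call $\ell:N\times N\to\mathbb R$ *unimodal* if, for all $x\in N$ and $0\le t<n$,

$$\ell(x,t+1)-\ell(x,t)\ \begin{cases}\ge0&\text{if }x\le t,\\ \le0&\text{if }x>t.\end{cases}\tag{3}$$

Cho et al. assume that $\ell(x,y)=f_x(y-x)$, where each $f_x$ is quasiconvex with a minimum at zero. Every such loss is unimodal: if $u$ lies between $0$ and $v$, then $f_x(u)\le\max\{f_x(0),f_x(v)\}=f_x(v)$.

Given a prior $\pi$ on $N$, the *expected loss* of a mechanism is

$$L(Y)=\sum_x\pi(x)\,E_x\,\ell(x,Y).$$

### Previous Proofs of Optimality

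The result to be proved is the following.

**Theorem 1** (Cho et al., 2020, Theorem 2; restated). *Let $\pi$ be any prior on $N$ and let $\ell$ be any unimodal loss. For each $z\in N$, let $T(z)$ be a value of $y\in N$ that minimizes*

$$h(z,y)=\sum_x\pi(x)\,P_x(Z=z)\,\ell(x,y).$$

*Then $T(Z)$ has the least expected loss among all $\epsilon$-DP count mechanisms.*

***Linear programming.*** Ghosh et al. (2012) determine which privacy constraints are tight at an optimum, reproduce that pattern by post-processing the $\alpha$-TGM, and show that the pattern determines the mechanism. A limiting argument then admits degenerate priors and losses. Cho et al. (2020) extend the one step that depends on the shape of the loss.

***Linear algebra.*** Gupte and Sundararajan (2010) treat losses that are monotone in $|x-y|$ for each $x$. Using determinants and Cramer's rule, they characterize the post-processings of the $\alpha$-TGM by a three-term inequality. They then prove that a suitably chosen optimal mechanism satisfies it.

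***Comparison of experiments.*** Schmutte and Yoder (2026) prove optimality for payoffs that satisfy the interval dominance order. This class includes the negatives of strictly unimodal losses, as well as payoffs that we do not treat. They express privacy as a constraint on posterior beliefs, show that the geometric mechanism is dominant in a new order, and prove a comparison theorem for that order. They note that results based on Lehmann (1988) do not apply directly, because a competitor need not have monotone likelihood ratios. Our argument needs no such assumption on the competitor.

***Sources of our argument.*** Awan and Slavković (2018, Lemma 5.2 and the proof of Theorem 5.4) add uniform noise to geometric noise and observe that the resulting threshold tests cross any other private test at most once. Step 2 below is a version of their observation. Matching the probability of each lower set of answers at a boundary value of the parameter, as in Step 1, is the monotone procedure technique of Karlin and Rubin (1956); see also Lehmann (1988).

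### Our Approach: Improving an Arbitrary Mechanism

#### Count queries for cohort discovery

We deduce Theorem 1 from a statement that involves no prior.

**Theorem 2.** *For every $\epsilon$-DP count mechanism $Y$, there is a randomized post-processing $Y^*\in N$ of $Z$ such that*

$$E_x\,\ell(x,Y^*)\le E_x\,\ell(x,Y)$$

*for every $x\in N$ and every unimodal loss $\ell$.*

***Proof of Theorem 2.***

*Step 1: choose the cutoffs.* Let $W=Z+U$, with $U$ independent and uniform on $(0,1)$. For each $x$, the function $c\mapsto P_x(W\le c)$ increases continuously and strictly from 0 to 1 on $[0,n+1]$. Hence for each $t\in N$ there is a unique $c_t\in[0,n+1]$ with

$$P_t(W\le c_t)=P_t(Y\le t).$$

In particular, $c_n=n+1$. Put $D_t(x)=P_x(W\le c_t)-P_x(Y\le t)$, so that $D_t(t)=0$.

*Step 2: compare at the other counts.* Fix $t$, and increase the true count from $x$ to $x+1$.

- If $c_t\le x+1$, the event $W\le c_t$ forces $Z\le x$. By Equation 2, its probability is multiplied by exactly $\alpha$. By Equation 1, $P_{x+1}(Y\le t)\ge\alpha P_x(Y\le t)$. Hence $D_t(x+1)\le\alpha D_t(x)$.
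- If $c_t>x+1$, the event $W>c_t$ forces $Z>x$. By Equation 2, its probability is multiplied by exactly $\alpha^{-1}$. By Equation 1, $P_{x+1}(Y>t)\le\alpha^{-1}P_x(Y>t)$. Since $D_t(x)=P_x(Y>t)-P_x(W>c_t)$, we get $D_t(x+1)\le\alpha^{-1}D_t(x)$.

In both cases, $D_t(x+1)$ is at most a positive multiple of $D_t(x)$. Induction downward and upward from $D_t(t)=0$ gives

$$D_t(x)\ \begin{cases}\ge0&\text{if }x\le t,\\ \le0&\text{if }x>t.\end{cases}\tag{4}$$

*Step 3: round at the cutoffs.* For $t<n$, Equation 4 at $x=t+1$ gives

$$P_{t+1}(W\le c_t)\le P_{t+1}(Y\le t)\le P_{t+1}(Y\le t+1)=P_{t+1}(W\le c_{t+1}),$$

so $c_t\le c_{t+1}$. Define $Y^*=\min\{t\in N:W\le c_t\}$. This is a function of $Z$ and $U$ alone, and $Y^*\le t$ holds exactly when $W\le c_t$.

*Step 4: compare the losses.* For all $x,y\in N$, telescoping gives

$$\ell(x,y)=\ell(x,n)-\sum_{t=0}^{n-1}\big[\ell(x,t+1)-\ell(x,t)\big]\mathbf 1\{y\le t\}.$$

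Therefore

$$E_x\,\ell(x,Y)-E_x\,\ell(x,Y^*)=\sum_{t=0}^{n-1}\big[\ell(x,t+1)-\ell(x,t)\big]\,D_t(x).$$

Every term is nonnegative by Equations 3 and 4. ∎

***Proof of Theorem 1.*** The mechanism $T(Z)$ is a post-processing of $Z$, so it is $\epsilon$-DP. Given any $\epsilon$-DP count mechanism $Y$, take $Y^*$ from Theorem 2. The probability $r(y|z)$ that $Y^*=y$ given $Z=z$ does not depend on $x$. Hence

$$L(Y)\ge L(Y^*)=\sum_z\sum_y r(y|z)\,h(z,y)\ge\sum_z h(z,T(z))=L(T(Z)).\qquad∎$$

This completes the proof of the main theorem. The rest of the paper records consequences.

#### Membership queries for variant lookup

A *membership mechanism* is a count mechanism whose answer lies in $\{0,1\}$.

**Theorem 3** (Cho et al., 2020, Theorem 3; restated). *Let $\pi$ be any prior on $N$. Let $\ell:N\times\{0,1\}\to\mathbb R$ satisfy $\ell(0,0)\le\ell(0,1)$, and $\ell(x,0)\ge\ell(x,1)$ for all $x>0$. Then some deterministic post-processing of $Z$ has the least expected loss among all $\epsilon$-DP membership mechanisms.*

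***Proof of Theorem 3.*** Following Cho et al., extend the loss by setting $\ell(x,y)=\ell(x,1)$ for $y>1$. The extension satisfies Equation 3, by hypothesis for $t=0$ and with equality for $t>0$. Let $T$ be the map given by Theorem 1. Every $\epsilon$-DP membership mechanism $B$ is an $\epsilon$-DP count mechanism, so

$$L(B)\ge L(T(Z))=L(\mathbf 1\{T(Z)>0\}).\qquad∎$$

#### Mechanisms that see the whole database

Ghosh et al. (2012) also allow mechanisms that inspect individual records, and evaluate them on the worst database with each count. Theorem 1 gives optimality in this sense too.

Let the counted predicate take both truth values. Let $M$ be a mechanism on databases of $n$ records, with answers in $N$, that is $\epsilon$-DP under replacement of one record. Choose databases $d_0,\dots,d_n$ such that $d_x$ has count $x$ and consecutive databases differ in one record. Then $x\mapsto M(d_x)$ is an $\epsilon$-DP count mechanism. For every prior and every unimodal loss, Theorem 1 gives

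$$\sum_x\pi(x)\sup_{d\text{ with count }x}E\,\ell(x,M(d))\ \ge\ \sum_x\pi(x)\,E\,\ell(x,M(d_x))\ \ge\ L(T(Z)).$$

The mechanism $T(Z)$ attains this bound, because its distribution depends only on the count. The same argument applies to Theorem 3.
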